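# Fair Policy Optimization without Commitment in Major-Minor Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu, Adulyasak and Delage showed that in a symmetric major-minor weakly coupled Markov decision process (M2WCMDP), one utilitarian policy is optimal for every fairness measure $\rho$ in a broad class. Their planner evaluates its policy once, before the participants differ. We ask how much of this optimum survives when the planner keeps the same objective but reviews its policy after observing the state. For nonnegative rewards and every positively homogeneous $\rho$, we determine the worst case exactly.

Without platform rewards, a planner that re-solves $K$ times retains a fraction $\theta^K$, where $\theta$ is the one-shot efficiency of $\rho$. Every non-utilitarian measure has $\theta<1$, and re-solving in every period can lose almost everything, even in a deterministic restless bandit. A planner that anticipates its own reviews retains $\rho(N,0,\dots,0)$, however often it reviews. In recurrent systems with a discount factor tending to one, the guarantee of a stationary anticipating planner becomes a directional derivative of $\rho$ at equality. It equals one exactly when $\rho$ is differentiable there.

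## 1 Introduction

Shared resources in maintenance, mobility and public services are allocated over long horizons, and allocation policies are revised as conditions change. Weakly coupled Markov decision processes (WCMDPs) are a standard model of such systems, and periodic re-optimization is a standard way to control them (Gast et al., 2022). Under a total-reward objective, exact re-optimization is harmless by Bellman's principle.

Tu et al. (2026), extending Tu et al. (2025), study a model with a platform, $N$ participants, and a fairness measure $\rho$ applied to the participants' expected discounted rewards. Their *utilitarian reduction* says that under symmetry the fair problem and the utilitarian problem share an optimal policy. Fairness then costs nothing, and the choice of $\rho$ is irrelevant.

This conclusion is reached while the participants are still statistically indistinguishable. One period later, some hold better states than others, and the same objective may favor another policy. Such reversals are well known (Machina, 1989; Siddique et al., 2020), but we know of no bound on their cost. The reduction makes this cost unambiguous. The benchmark is the same for every $\rho$, and the participants are equal ex ante with or without reviews, so a loss buys no ex ante equity. We therefore ask: **how much of the fair optimum survives when the planner cannot commit?**

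Our first contribution concerns a planner that simply re-solves the fair problem. Without platform rewards, $K$ reviews retain exactly $\theta^K$ of the optimum in the worst case, so the static price of fairness is paid again at every review. The worst case is $(Nw_N)^K$ for generalized Gini weights $w$ and $N^{-K}$ for Nash welfare. The loss does not disappear in large populations.

Our second contribution concerns a planner that anticipates its reviews. Its worst case is exactly $\kappa=\rho(N,0,\dots,0)$. For Gini measures, any number of anticipated reviews thus has the same worst case as a single unanticipated one.

Finally, we consider patient planners in recurrent systems, and obtain a third exact constant $\kappa^\circ$. It equals one for $\alpha$-fairness and stays at $Nw_N$ for Gini measures. Measures that are interchangeable under commitment therefore behave very differently without it.

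*Paper structure.* Section 2 defines the model, the two planners and the three constants. Section 3 treats re-solving, Section 4 treats consistent planning, and Section 5 concludes. The electronic companion reviews related work and contains all proofs.

## 2 Fairness-Aware M2WCMDPs without Commitment

Section 2.1 recalls the model. Section 2.2 introduces reviews, and Section 2.3 defines the constants in our results.

**Notation.** We write $[N]=\{1,\dots,N\}$, with $N\ge2$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_n$, and $\bar v$ is the mean of the coordinates of $v$.

### 2.1 Model Formulation

All state and action sets are finite. A state is $z=(s^0,s^1,\dots,s^N)$ and an action is $a=(a^0,a^1,\dots,a^N)$. Index $0$ refers to the major sub-MDP, or platform. An action is feasible if $\sum_n d_k(a^n\mid s^n)\le b_k(s^0)$ for every resource $k$, and every state has a feasible action.

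Participant $n$ earns $r(s^0,s^n,a^0,a^n)$ and moves according to $p(\cdot\mid s^0,s^n,a^0,a^n)$. The platform earns $r^0(z,a)$ and moves according to $p^0(\cdot\mid z,a)$. These moves are conditionally independent. We write $\mathbf r(z,a)$ for the vector of participant rewards.

The model is *symmetric*: $r$, $p$ and $d_k$ are common to all participants, and $r^0$, $p^0$ and the initial law $\mu$ are invariant under relabeling. We assume $r,r^0\ge0$ and a discount factor $\gamma\in(0,1)$.

A policy chooses a lottery over feasible actions after each history. A history records past states, lotteries and actions. A stationary policy is *permutation-invariant* (PI) if relabeling the state relabels its lottery.

Let $V^0(z;\pi)$ and $\mathbf V(z;\pi)\in\mathbb R^N_+$ be the expected discounted rewards of the platform and the participants from state $z$. We use the same notation for values from $\mu$, and for continuation values from a history $h$. The attainable values from a given start form a polytope (Puterman, 2005, Theorem 5.5.1 and Section 6.9).

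**Definition 1 (Fairness measure).** A fairness measure is a continuous function $\rho:\mathbb R^N_+\to\mathbb R$ that is monotone, concave and permutation-invariant, with $\rho(c\mathbf 1)=c$ and $\rho(cv)=c\rho(v)$ for all $c\ge0$.

Continuity and homogeneity are added to the axioms of Tu et al. (2026). Both of their main families qualify:

- The generalized Gini function is $\sum_n w_nv_{(n)}$, where $v_{(1)}\le\dots\le v_{(N)}$ and the weights $w_1\ge\dots\ge w_N\ge0$ sum to one.
- The $\alpha$-fair mean is $(\frac1N\sum_n v_n^{1-\alpha})^{1/(1-\alpha)}$, extended by continuity. The case $\alpha=1$ is the geometric mean, or Nash welfare.

For a weight $\lambda>0$, the fair and utilitarian objectives are
$$G=V^0+\lambda\rho(\mathbf V),\qquad U=V^0+\lambda\bar{\mathbf V}.$$
Let $U^*=\max_\pi U$, and assume $U^*(\mu)>0$. The utilitarian reduction (Tu et al., 2026, Theorem 1) states that
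$$\max_\pi G(\mu;\pi)=U^*(\mu),\tag{1}$$
and that every PI utilitarian optimum attains this value.

### 2.2 Fair Planning with Reviews

We study the two responses to time inconsistency distinguished by Strotz (1955) and Pollak (1968). In both, the planner evaluates the rewards that remain.

**Definition 2 (Re-solving).** The planner starts with a plan maximizing $G(\mu;\cdot)$. At each review date $0<t_1<t_2<\cdots$, it observes the state $z$ and switches to a plan maximizing $G(z;\cdot)$. Ties are broken arbitrarily.

**Definition 3 (Consistent planning).** Let $(\xi,\pi)$ use the lottery $\xi$ at the current history and follow $\pi$ afterwards. The policy $\pi$ is *consistent* if $G(h;\pi)\ge G(h;(\xi,\pi))$ for every history $h$ and every feasible lottery $\xi$.

The *efficiency* of the executed policy $\pi$ is $U(\mu;\pi)/U^*(\mu)$. Always $G\le U$. If ties are broken neutrally, for instance after one uniformly random relabeling, the participants have equal ex ante values and $G(\mu;\pi)=U(\mu;\pi)$. By (1), efficiency is then the fraction of the optimal *fair* objective that is achieved.

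### 2.3 Three Constants of a Fairness Measure

Define
$$\kappa=\rho(Ne_1),\qquad \theta=\inf_{F,\,w}\ \frac{\bar w}{\max_{v\in F}\bar v},\qquad \kappa^\circ=\rho^\circ(Ne_1).$$
In the infimum, $F$ ranges over the compact convex subsets of $\mathbb R^N_+$ that contain a strictly positive vector, and $w$ ranges over the maximizers of $\rho$ on $F$. Thus $1-\theta$ is a static price of fairness in the sense of Bertsimas et al. (2011). The function
$$\rho^\circ(v)=\lim_{c\to\infty}\big[\rho(v+c\mathbf 1)-c\big]$$
is the directional derivative of $\rho$ at $\mathbf 1$.

**Lemma 1 (Basic properties).**

1. The measure $\rho$ is superadditive, and $\max\{\kappa\bar v,\min_nv_n\}\le\rho(v)\le\bar v$.
2. The function $\rho^\circ$ is a fairness measure, with $\rho\le\rho^\circ$ and $\rho^\circ(v+c\mathbf 1)=\rho^\circ(v)+c$. The limit defining it is uniform on compact sets.
3. We have $\kappa\le\theta\le\kappa^\circ\le1$. Moreover, $\theta=1$ if and only if $\rho$ is the mean, and $\kappa^\circ=1$ if and only if $\rho$ is differentiable at $\mathbf 1$.
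4. The constants take the values in Table 1.

**Table 1. Constants of common fairness measures**

| Measure | $\kappa$ | $\theta$ | $\kappa^\circ$ |
|---|---|---|---|
| Generalized Gini | $Nw_N$ | $Nw_N$ | $Nw_N$ |
| $\alpha$-fair, $0<\alpha<1$ | $N^{-\alpha/(1-\alpha)}$ | $\inf_{0<y\le1}\frac{1+(N-1)y}{1+(N-1)y^{1-\alpha}}$ | $1$ |
| Nash welfare | $0$ | $1/N$ | $1$ |
| $\alpha$-fair, $1<\alpha<\infty$ | $0$ | $0$ | $1$ |

The proof is in EC.2. For the weights $w_n\propto2^{-n}$ used in the experiments of Tu et al. (2026), all three constants equal $N/(2^N-1)$.

## 3 The Efficiency of Re-Solving

Section 3.1 gives the exact cost of $K$ reviews. Section 3.2 shows that the collapse needs neither a platform nor a small population.

### 3.1 The Price of Fairness Compounds

**Theorem 1 (Repeated re-solving).** Fix $\rho$, $N$, $\gamma$ and $K\ge1$.

1. Every policy that re-solves at $K$ dates has efficiency at least $\kappa^K$. If $r^0\equiv0$ and every participant can still earn a positive reward at each review, its efficiency is at least $\theta^K$.
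2. For every $\varepsilon>0$, there is an instance satisfying these two conditions in which every policy that re-solves at dates $1,\dots,K$ has efficiency at most $\theta^K+\varepsilon$. Its transitions are deterministic, and all participants start in the same state.

The proof is in EC.3.1. The positivity condition excludes reviews at which, for example, Nash welfare is identically zero. For Gini measures $\theta=\kappa$, so $(Nw_N)^K$ is also the exact worst case when platform rewards are allowed.

The instance in part 2 is a project that pays its final holder and shrinks at every handover. Under commitment, the planner draws one holder at random and never interferes. At each review, it instead runs one more "final" lottery to give the others a chance.

Re-solving the reduced utilitarian problem would lose nothing. The two problems in (1) therefore stop being equivalent once they are re-solved.

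### 3.2 Collapse in a Restless Bandit

**Example 1 (Spell bandit).** There is no major sub-MDP. In each period $0,\dots,T-1$, at most $b<N$ participants are served. In period $T$, each participant earns the length of its current uninterrupted spell of service, and nothing is paid afterwards. With minor state (period, spell length), this is a deterministic restless bandit. An optimal fair policy draws $b$ participants uniformly and serves them throughout, for a total reward of $bT$. $\square$

**Proposition 1.** In Example 1, suppose the planner re-solves in every period.

1. If $b=1$ and $\rho$ is not the mean, the efficiency is at most $C/T$, where $C$ depends only on $\rho$.
2. For Nash welfare and any $\beta=b/N\in(0,1)$, the efficiency is exactly $\dfrac{1-\beta^T}{(1-\beta)T}$.

The proof is in EC.3.2. With half of the population served, the Nash planner retains less than $2/T$ of the optimum for every even $N$. By contrast, utilitarian LP-based re-solving is asymptotically optimal as $N$ grows (Gast et al., 2022).

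## 4 The Efficiency of Consistent Planning

Section 4.1 treats arbitrary instances. Section 4.2 treats patient planners in recurrent systems.

### 4.1 An Exact Guarantee

**Lemma 2 (Existence).** Every symmetric M2WCMDP has a stationary PI consistent policy.

Let $J^*(z)$ be the optimal value of the ordinary MDP with reward $r^0+\lambda\rho(\mathbf r)$. This MDP applies the fairness measure separately in each period.

**Theorem 2 (Consistent planning).** Fix $\rho$, $N$ and $\gamma$.

1. Every consistent policy $\pi$ satisfies
$$G(h;\pi)\ge J^*(z)\ge\kappa\,U^*(z)$$
at every history $h$ ending in $z$. In particular, its efficiency is at least $\kappa$.
2. For every $\varepsilon>0$, there is an instance in which every consistent policy has efficiency at most $\kappa+\varepsilon$. It has $r^0\equiv0$ and deterministic transitions, and all participants start in the same state.

Both results are proved in EC.4.1. Part 1 shows that anticipation bounds the compounding of Theorem 1. Part 2 shows that some compounding remains, because $\kappa$ can be much smaller than $\theta$. For $\alpha=1/2$, one review retains $\theta=2/(1+\sqrt N)$, whereas consistent planning may retain only $\kappa=1/N$. In the proof, successive reviews each concede a little efficiency, and the outcome slides along a level curve of $\rho$ toward equality.

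### 4.2 Patient Planners in Recurrent Systems

We now fix all data except $\gamma$.

**Definition 4 (Recurrence).** An instance is *recurrent* if $r\ge r_{\min}>0$ and some state $z^\circ$ is reached in expected time at most $D<\infty$, from every state and under every stationary policy.

**Theorem 3 (Patience).** Let $\gamma\to1$.

1. In every recurrent instance, all stationary PI consistent policies have efficiency at least $\kappa^\circ-o(1)$. For every $\varepsilon>0$, there is a recurrent instance in which they all have efficiency at most $\kappa^\circ+\varepsilon+o(1)$.
2. If $\kappa^\circ=1$, re-solving in every period has efficiency $1-o(1)$ in every recurrent instance.
3. For every $\rho$, every recurrent instance has a consistent policy with one bit of memory and efficiency $1-O(1-\gamma)$.

The proof is in EC.4.2. In a recurrent system, values grow like $1/(1-\gamma)$ while differences between participants stay bounded. A smooth measure eventually ignores these differences. A measure with a kink at equality keeps paying to reduce them in every period.

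The ranking of measures can therefore reverse. A Gini measure with positive weights has a positive guarantee in Theorem 2 and Nash welfare has none. In Theorem 3(1), Nash welfare is asymptotically efficient and a non-utilitarian Gini measure need not be.

## 5 Conclusion

The utilitarian reduction depends on commitment. Without commitment, the worst-case efficiency is $\theta^K$ for $K$ unanticipated reviews without platform rewards, $\kappa$ for anticipated reviews, and $\kappa^\circ$ for patient stationary planning in recurrent systems.

Several questions remain open. When the platform earns rewards and $\kappa<\theta$, we only show that the worst case of $K$ reviews lies between $\kappa^K$ and $\theta^K$. Our ratios also require nonnegative rewards. This covers the machine replacement model of Tu et al. (2026), but their taxi model has relocation costs and would call for additive bounds.

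## References

- Alamdari, P. A., Klassen, T. Q., Creager, E., McIlraith, S. A. (2024). Remembering to be fair: Non-Markovian fairness in sequential decision making. *ICML*.
- Bertsimas, D., Farias, V. F., Trichakis, N. (2011). The price of fairness. *Operations Research* 59.
- Cao, F., Wang, Z. (2026). Time-inconsistent MDPs with entropy regularization: Equilibrium existence and policy iteration. arXiv:2608.20811.
- Chari, V. V., Kehoe, P. J. (1990). Sustainable plans. *Journal of Political Economy* 98.
- Diamond, P. A. (1967). Cardinal welfare, individualistic ethics, and interpersonal comparison of utility: Comment. *Journal of Political Economy* 75.
- Fink, A. M. (1964). Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I* 28.
- Gast, N., Gaujal, B., Yan, C. (2022). Reoptimization nearly solves weakly coupled Markov decision processes. arXiv:2211.01961.
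- Kleinberg, J., Oren, S. (2014). Time-inconsistent planning: A computational problem in behavioral economics. *EC*.
- Kleinberg, J., Oren, S., Raghavan, M. (2016). Planning problems for sophisticated agents with present bias. *EC*.
- Machina, M. J. (1989). Dynamic consistency and non-expected utility models of choice under uncertainty. *Journal of Economic Literature* 27.
- Ogryczak, W., Perny, P., Weng, P. (2013). A compromise programming approach to multiobjective Markov decision processes. *International Journal of Information Technology & Decision Making* 12.
- Pitis, S. (2023). Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. arXiv:2310.00435.
- Pollak, R. A. (1968). Consistent planning. *Review of Economic Studies* 35.
- Puterman, M. L. (2005). *Markov Decision Processes*. Wiley.
- Rosenthal, R. W. (1981). Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory* 25.
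- Segal, U., Spivak, A. (1990). First order versus second order risk aversion. *Journal of Economic Theory* 51.
- Siddique, U., Weng, P., Zimmer, M. (2020). Learning fair policies in multiobjective (deep) reinforcement learning with average and discounted rewards. *ICML*.
- Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23.
- Tu, X., Adulyasak, Y., Akbarzadeh, N., Delage, E. (2025). Fair resource allocation in weakly coupled Markov decision processes. arXiv:2411.09804.
- Tu, X., Adulyasak, Y., Delage, E. (2026). Fair policy optimization in major-minor weakly coupled Markov decision processes. arXiv:2609.36174.

# Electronic Companion

## EC.1 Literature Review

**Inconsistency of fair objectives.** Diamond (1967) argued for a strict social preference for fair lotteries. Machina (1989) described a parent who would want to flip the coin again after seeing its result, and our instance for Theorem 1 builds on this idea. The closest MDP result is Example 3.2 of Siddique et al. (2020), adapted from Ogryczak et al. (2013), in which a Gini-optimal policy ceases to be optimal at a later state. These works exhibit the reversal but give no worst-case guarantee. Alamdari et al. (2024) and Pitis (2023) study the memory needed for history-dependent fairness and for heterogeneous discounting, respectively.

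**Costs of time inconsistency.** For present-biased agents, Kleinberg and Oren (2014) show that naive planning can be exponentially costly. Kleinberg et al. (2016) show that sophisticated planning loses a bounded factor. Theorems 1 and 2 establish a similar separation, with exact constants, when discounting is geometric and the inconsistency comes from inequality aversion. Cao and Wang (2026) prove equilibrium existence for a class of time-inconsistent MDPs.

**Static fairness and borrowed techniques.** Bertsimas et al. (2011) quantify the efficiency loss of a single fair allocation, and our computation of $\theta$ uses their first-order approach. Lemma 2 follows the fixed-point argument of Fink (1964). The instance for Theorem 2 has the form of the centipede game (Rosenthal, 1981). The role of the kink in Theorem 3 parallels first-order risk aversion (Segal and Spivak, 1990), and part 3 uses the reversion strategies of Chari and Kehoe (1990).

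## EC.2 Proofs of Section 2

*Proof of Lemma 1.*

**Part 1.** Concavity and homogeneity give superadditivity. Writing $v=\sum_n(v_n/N)\,Ne_n$ then gives $\rho(v)\ge\kappa\bar v$. Monotonicity gives $\rho(v)\ge\min_nv_n$. Averaging $v$ over all permutations and using concavity gives $\rho(v)\le\bar v$.

**Part 2.** By part 1, the quantity $\rho(v+c\mathbf 1)-c$ is nondecreasing in $c$ and at most $\bar v$. So the limit exists and dominates $\rho$. It inherits monotonicity, concavity, symmetry, normalization and homogeneity, and it commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm. Dini's theorem gives uniform convergence on compact sets.

**Part 3.** If $w$ maximizes $\rho$ on $F$, then $\bar w\ge\rho(w)\ge\rho(v)\ge\kappa\bar v$ for every $v\in F$. Hence $\theta\ge\kappa$.

Next let $F$ be the segment from $Ne_1$ to $c\mathbf 1$, where $0<c<1$. By part 2,
$$\rho\big(pNe_1+(1-p)c\mathbf 1\big)\le p\kappa^\circ+(1-p)c,\tag{2}$$
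with equality at $p=0$. If $c>\kappa^\circ$, the maximizer is $c\mathbf 1$, so $\theta\le c$. This proves $\theta\le\kappa^\circ$. If $c>\kappa$, then $Ne_1$ is not a maximizer, so $\theta<1$.

By part 1, $\kappa=1$ exactly when $\rho$ is the mean, which proves the claim about $\theta$. Likewise, $\kappa^\circ=1$ exactly when $\rho^\circ$ is the mean. For a symmetric concave $\rho$, this is equivalent to differentiability at $\mathbf 1$.

**Part 4.** Gini measures satisfy $\rho^\circ=\rho$ and $\rho(Ne_1)=Nw_N$, so part 3 gives the first row. For $\alpha$-fair means, $\kappa$ is computed directly, and $\kappa^\circ=1$ by differentiability.

For $0<\alpha\le1$, a maximizer $w$ on $F$ is strictly positive. Indeed, if some coordinate were zero, a small move toward a strictly positive point of $F$ would increase $\rho$. Scale so that $\max_nw_n=1$. The first-order condition gives
$$\sum_nv_n\le\sum_nw_n^{-\alpha}v_n\le\sum_nw_n^{1-\alpha}\qquad(v\in F).$$
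Let $y$ be the mean of the coordinates of $w$ other than one largest. By Jensen's inequality, the ratio defining $\theta$ is at least
$$\frac{1+(N-1)y}{1+(N-1)y^{1-\alpha}}.$$
Conversely, for every $\alpha>0$, this ratio is attained by $w=(1,y,\dots,y)$ and $F=\{v\ge0:\sum_nw_n^{-\alpha}(v_n-w_n)\le0\}$. Its infimum is $1/N$ for $\alpha=1$ and $0$ for $\alpha>1$. $\square$

## EC.3 Proofs of Section 3

Several instances begin with the following *assignment step*. All participants start in a common state. Each has a free action and, for every $j\in[N]$, an action that consumes the single unit of resource $j$ and gives it *role* $j$. Roles are stored in the minor states. Unless stated otherwise, the major sub-MDP moves to an absorbing state without rewards if some role is left unassigned. This step is symmetric and deterministic.

### EC.3.1 Proof of Theorem 1

*Part 1.* Let $\pi'$ be the plan adopted at a review in state $z$, and let $\pi^*$ be utilitarian-optimal from $z$. By Lemma 1,
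$$U(z;\pi')\ge G(z;\pi')\ge G(z;\pi^*)\ge\kappa U^*(z).$$
Under the two additional conditions, $\pi'$ maximizes $\rho$ over a polytope containing a strictly positive vector. Hence $U(z;\pi')\ge\theta U^*(z)$. Let $c$ denote $\kappa$ or $\theta$, as appropriate.

Let $\pi_k$ carry out only the first $k$ reviews. By (1), $U(\mu;\pi_0)=U^*(\mu)$. The policies $\pi_{k-1}$ and $\pi_k$ earn the same nonnegative rewards before $t_k$. From the state $z$ at date $t_k$, the first earns at most $U^*(z)$ and the second at least $cU^*(z)$. Thus $U(\mu;\pi_k)\ge c\,U(\mu;\pi_{k-1})$, and part 1 follows by induction. $\square$

For part 2, we first show that $\theta$ is approached on simplices, whatever the tie-breaking. For $q\in(0,1]^N$, let $S(q)=\{v\ge0:\sum_nv_n/q_n\le1\}$.

**Lemma EC.1.** For every $\theta'>\theta$, there is $q\in(0,1]^N$ with $q_1=1$ such that every maximizer of $\rho$ on $S(q)$ has coordinate sum less than $\theta'$.

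*Proof.* Choose $F$ and a maximizer $w$ with $\mathbf 1\cdot w<\theta'\max_{v\in F}\mathbf 1\cdot v$. Note that $\rho(w)>0$.

The set $\{v\ge0:\rho(v)>\rho(w)\}$ is convex, upward closed and disjoint from $F$. By homogeneity, its closure contains every $v$ with $\rho(v)\ge\rho(w)$. Separation therefore gives $g\ge0$, $g\ne0$, such that
$$g\cdot v\le g\cdot w\quad(v\in F),\qquad g\cdot v\ge g\cdot w\quad\text{whenever }\rho(v)\ge\rho(w).$$
Since $F$ contains a strictly positive vector, $g\cdot w>0$. Relabel so that $g_1=\min_ng_n$.

For $\delta>0$, let
$$B=\{v\ge0:(g+\delta\mathbf 1)\cdot v\le(g+\delta\mathbf 1)\cdot w\}.$$
A maximizer $w'$ of $\rho$ on $B$ has $\rho(w')\ge\rho(w)$, so $g\cdot w'\ge g\cdot w$. The constraint defining $B$ then forces $\mathbf 1\cdot w'\le\mathbf 1\cdot w$.

We have $B=x_\delta S(q)$, where
$$q_n=\frac{g_1+\delta}{g_n+\delta},\qquad x_\delta=\frac{(g+\delta\mathbf 1)\cdot w}{g_1+\delta}.$$
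As $\delta\to0$, the scale $x_\delta$ tends to $g\cdot w/g_1\in(0,\infty]$, which is at least $\max_{v\in F}\mathbf 1\cdot v$. By homogeneity, the maximizers on $S(q)$ have sum at most $\mathbf 1\cdot w/x_\delta$. This is less than $\theta'$ for small $\delta$. $\square$

*Proof of Theorem 1, part 2.* Choose $\theta'>\theta$ with $(\theta')^K\le\theta^K+\varepsilon$, and take $q$ from Lemma EC.1. By Berge's maximum theorem, the conclusion of the lemma persists near $q$. For small $\eta>0$, it therefore holds for each of
$$q^t=\big(1,(1-t\eta)q_2,\dots,(1-t\eta)q_N\big),\qquad t=1,\dots,K.$$
For $j\ge2$, the factor $q^t_j$ lies in $(0,1)$ and strictly decreases in $t$.

*The instance.* Period $0$ is the assignment step, and we call role 1 the *holder*. The major state records the period and a prize $x$, initially $1$. In period $t\in[K]$, the major action $j\in[N]$ swaps roles $1$ and $j$ and multiplies the prize by $q_j^t$. Action $1$ thus changes nothing. In period $K+1$ the holder receives the prize, and there are no other rewards.

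The state space is finite. At every review, each participant can still become the holder. An optimal plan from $\mu$ assigns all roles and pays a prize of $1$.

*One review.* Consider period $t$ with prize $x$, and index the participants by their current roles. Participant $j\ge2$ keeps role $j$ until action $j$ is played. So a trajectory with final holder $j$ pays at most $q_j^tx$. This also holds for $j=1$. In both cases, equality holds exactly when action $j$ is played now and action $1$ is played in all later periods.

Write the value vector of a plan as $\gamma^{K+1-t}x\,v$. It follows that $v\in S(q^t)$, and that every point of the face $\sum_jv_j/q_j^t=1$ is attainable. Moreover, any plan whose vector lies on this face plays action $j$ now with probability $v_j/q_j^t$.

By homogeneity, all maximizers of $\rho$ on $S(q^t)$ lie on this face. Hence the re-solved plan yields such a maximizer $v$, and the expected prize after its first action is
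$$x\sum_j\frac{v_j}{q_j^t}\,q_j^t=x\sum_jv_j<\theta'x.$$
After $K$ reviews, the expected prize is at most $(\theta')^K$. This expectation is the efficiency. $\square$

### EC.3.2 Proof of Proposition 1

Consider period $t<T$ with spell lengths $\ell_n$. Put $c_n=\ell_n+T-t$, and drop the common factor $\gamma^{T-t}$ from all values. For a given plan, let $y_n$ be the probability that participant $n$ is served in period $T-1$. Its value satisfies
$$v_n\le c_ny_n,\qquad\sum_ny_n\le b.$$
Call the plan *tight* if all these inequalities are equalities. Every $y\in[0,1]^N$ with sum $b$ comes from a tight plan: draw a set of size $b$ with these marginals and serve it until the end.

In a tight plan, a participant served in period $T-1$ has almost surely been served since period $t$. So participant $n$ is served now with probability at least $y_n$. The budget forces this probability to equal $y_n$.

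*Part 2.* By the arithmetic–geometric mean inequality, a plan maximizes Nash welfare exactly when it is tight with $y_n=\beta$ for all $n$. Each participant is therefore served with conditional probability $\beta$ in every period. Its expected final spell is $\sum_{k=1}^T\beta^k$, compared with $\beta T$ under commitment. The ratio is the stated expression.

*Part 1.* With $b=1$, optimal plans are tight, because any other nonzero value vector can be scaled up and remain attainable. Since $\kappa<1$ and $\rho$ is continuous, there is $\eta\in(0,1)$ such that $\rho(y)<(1-\eta)/N$ for every probability vector $y$ with a coordinate above $1-\eta$.

Consider a spell that begins in period $T-k$ and has lasted $\ell$ periods, where $1\le\ell<k$. The incumbent has $c_n=k$, and everyone else has $c_n=k-\ell$. Comparing the optimal $y$ with the uniform vector gives
$$k\rho(y)\ge\rho(v)\ge(k-\ell)/N.$$
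So whenever $\ell\le\eta k$, the incumbent is kept with probability at most $1-\eta$. The final spell therefore has length $k$ with probability at most $(1-\eta)^{\lfloor\eta k\rfloor}$. Its expected length is at most
$$C=\sum_{k\ge1}k(1-\eta)^{\lfloor\eta k\rfloor}<\infty,$$
compared with $T$ under commitment. $\square$

## EC.4 Proofs of Section 4

### EC.4.1 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Stationary PI policies form a nonempty compact convex set. For such a policy $\pi$, the function $G(z;(\xi,\pi))$ is continuous in $(\xi,\pi)$ and concave in $\xi$. It is unchanged when $z$ and $\xi$ are relabeled together.

Let $\Phi(\pi)$ be the set of stationary PI policies whose lottery maximizes this function at every state. Choose any maximizers $\xi_z$. Averaging over all permutations $Q$ gives the policy $z\mapsto\frac1{N!}\sum_QQ^{-1}\xi_{Qz}$, which belongs to $\Phi(\pi)$. Thus $\Phi$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, and a fixed point is consistent. $\square$

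*Proof of Theorem 2, part 1.* At a history $h$ ending in $z$, consider the deviation to a pure action $a$. Let $h'$ be the random next history. Consistency, superadditivity and Jensen's inequality give
$$
\begin{aligned}
G(h;\pi)&\ge r^0(z,a)+\gamma\,\mathbb EV^0(h';\pi)+\lambda\rho\big(\mathbf r(z,a)+\gamma\,\mathbb E\mathbf V(h';\pi)\big)\\
&\ge r^0(z,a)+\lambda\rho(\mathbf r(z,a))+\gamma\,\mathbb E\,G(h';\pi).
\end{aligned}\tag{3}
$$
This holds at every history and for every feasible action. Iterating it along a policy that is optimal for $J^*$, and using $G\ge0$, gives $G(h;\pi)\ge J^*(z)$. By Lemma 1, $r^0+\lambda\rho(\mathbf r)\ge\kappa(r^0+\lambda\bar{\mathbf r})$, so $J^*\ge\kappa U^*$. The efficiency bound follows from $U\ge G$ by averaging over the initial state. $\square$

*Proof of Theorem 2, part 2.* For $\tau\in[0,1]$, let
$$u(\tau)=(1-\tau)Ne_1+\tau\mathbf 1,\qquad\varphi(\tau)=\rho(u(\tau)).$$
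Each $u(\tau)$ has mean one. The function $\varphi$ is continuous and concave, with $\varphi(0)=\kappa$ and maximum $\varphi(1)=1$. It is therefore nondecreasing, and positive on $(0,1]$.

*A chain of vectors.* Fix $\tau_0\in(0,1)$ and an integer $L\ge1$. Put $\eta=(1-\tau_0)/L$ and $\tau_k=\tau_0+k\eta$. Let $\varphi'_k$ be the left derivative of $\varphi$ at $\tau_k$. The tangent
$$\psi_k(\tau)=\varphi(\tau_k)+\varphi'_k(\tau-\tau_k)$$
dominates $\varphi$ on $[0,1]$. Define $m_0=1$ and
$$m_k\varphi(\tau_k)=(1+\eta^2)\,m_{k-1}\psi_k(\tau_{k-1}),\qquad v^k=m_ku(\tau_k).$$

We claim that $v^k$ is the unique maximizer of $\rho$ on the segment $[v^{k-1},v^k]$. Write $pv^{k-1}+(1-p)v^k=m\,u(\tau)$, where
$$m=pm_{k-1}+(1-p)m_k,\qquad m\tau=pm_{k-1}\tau_{k-1}+(1-p)m_k\tau_k.$$
For $p>0$,
$$m\varphi(\tau)\le m\psi_k(\tau)=p\,m_{k-1}\psi_k(\tau_{k-1})+(1-p)\,m_k\varphi(\tau_k)<m_k\varphi(\tau_k).$$
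This proves the claim.

*The mean at the end of the chain.* Concavity gives
$$\psi_k(\tau_{k-1})-\varphi(\tau_{k-1})\le\eta(\varphi'_{k-1}-\varphi'_k).$$
Hence
$$\frac{m_k\varphi(\tau_k)}{m_{k-1}\varphi(\tau_{k-1})}\le\exp\Big(\eta^2+\frac{\eta(\varphi'_{k-1}-\varphi'_k)}{\varphi(\tau_0)}\Big).$$
Multiply over $k$, and use $L\eta^2\le\eta$, $\varphi'_L\ge0$ and $\tau_0\varphi'_0\le\varphi(\tau_0)$. Since $\varphi(\tau_L)=1$, we obtain
$$m_L\le\varphi(\tau_0)\exp(\eta+\eta/\tau_0).$$
Choosing $\tau_0$ small and then $L$ large makes $m_L\le\kappa+\varepsilon$.

*The instance.* Period $0$ is the assignment step. In each period $t\in[L]$, if no settlement has been made, the major action either waits or settles irrevocably on $v^{L+1-t}$. If the planner always waits, the outcome is $v^0$. In period $L+1$, role $j$ receives coordinate $j$ of the outcome. There are no other rewards.

In period $L$, the planner chooses a lottery between $v^1$ and $v^0$. By the claim and homogeneity, it must choose $v^1$, whatever the history. By backward induction, waiting in period $t$ yields $v^{L-t}$, so the planner must settle on $v^{L+1-t}$. Every consistent policy therefore pays a mean of at most $m_L$. Committing to wait pays a mean of $1$. $\square$

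### EC.4.2 Proof of Theorem 3

Let $R$ bound $r$ and $r^0$, and put $H=R+2RD$. Let $\pi^*$ choose uniformly among the actions that are greedy for $U^*$. This policy is stationary, PI and utilitarian-optimal from every state.

*Bounded spread.* Consider a stationary policy and a scalar reward $f_t\in[0,R']$, with value function $W$. If $\sigma$ is the hitting time of $z^\circ$, then
$$W(z)-W(z^\circ)=\mathbb E\sum_{t<\sigma}\gamma^t\big(f_t-(1-\gamma)W(z^\circ)\big).$$
Therefore
$$|W(z)-W(z')|\le2R'D\qquad\text{for all }z,z'.\tag{4}$$

Under a stationary PI policy $\pi$, one participant's value at $z$ equals any other participant's value at a relabeling of $z$. By (4), the vectors $\mathbf V(z;\pi)$ and $\mathbf V(z;(a,\pi))$ all lie in
$$Y_\gamma=\Big\{v:\ \min_nv_n\ge\frac{r_{\min}}{1-\gamma},\ \ \max_nv_n-\min_nv_n\le H\Big\}.$$
By Lemma 1(2),
$$\delta_\gamma:=\sup_{v\in Y_\gamma}\big(\rho^\circ(v)-\rho(v)\big)\to0.$$
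We also have $U^*\ge\lambda r_{\min}/(1-\gamma)$.

*Part 1, guarantee.* Let $\pi$ be stationary, PI and consistent. Let $G^\circ$ be the objective with $\rho^\circ$ in place of $\rho$. For every pure action $a$,
$$G^\circ(z;\pi)\ge G(z;\pi)\ge G(z;(a,\pi))\ge G^\circ(z;(a,\pi))-\lambda\delta_\gamma.$$
So (3) holds for $\rho^\circ$ with an error of $\lambda\delta_\gamma$. Iterating as before gives
$$U(z;\pi)\ge G^\circ(z;\pi)\ge\kappa^\circ U^*(z)-\frac{\lambda\delta_\gamma}{1-\gamma}.$$
The efficiency is at least $\kappa^\circ-\delta_\gamma/r_{\min}$.

*Part 1, tightness.* We may assume $\kappa^\circ<1$. Fix $c\in(\kappa^\circ,1)$ and $f>0$. Let $r^0\equiv0$, and give every participant $f$ in every period.

The system starts in $z^\circ$ and repeats a two-period cycle. The first period is the assignment step. In the second, if all roles were assigned, the major action pays an additional $N$ to role 1 or an additional $c$ to everybody. Otherwise there is no additional payment. In both cases the system then returns to $z^\circ$, so the instance is recurrent.

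Under a stationary PI policy, $\mathbf V(z^\circ;\pi)$ is a constant vector. Inequality (2) remains valid after adding a constant vector, with the same constant added on the right. So a consistent planner always pays $c$ to everybody. Its efficiency is at most
$$\frac{(1+\gamma)f+\gamma c}{(1+\gamma)f+\gamma}\ \longrightarrow\ \frac{2f+c}{2f+1}.$$
Taking $f$ small and $c$ close to $\kappa^\circ$ proves the claim.

*Part 2.* Here $\rho^\circ$ is the mean. Let $\pi'$ be the plan adopted at a review in state $z$, and let $\xi$ be its first lottery. Then
$$U(z;(\xi,\pi^*))\ge U(z;\pi')\ge G(z;\pi')\ge G(z;\pi^*)\ge U^*(z)-\lambda\delta_\gamma.$$
The initial plan is utilitarian-optimal by (1). So every executed lottery has Bellman residual at most $\lambda\delta_\gamma$ with respect to $U^*$. Summing the discounted residuals bounds the total loss by $\lambda\delta_\gamma/(1-\gamma)$. The efficiency is at least $1-\delta_\gamma/r_{\min}$.

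*Part 3.* Let $\pi^e$ be given by Lemma 2, and put $\Delta(z)=U^*(z)-U(z;\pi^e)$. By (4), $\Delta$ varies by at most $4(1+\lambda)RD$ across states.

Suppose first that $\Delta(z)<\lambda H$ for some $z$. Then $\pi^e$ loses at most $\lambda H+4(1+\lambda)RD$, which does not depend on $\gamma$. Its efficiency is $1-O(1-\gamma)$.

Otherwise $\Delta\ge\lambda H$ everywhere. Follow $\pi^*$ as long as every past lottery was the one it prescribed, and follow $\pi^e$ forever after a deviation. This requires one bit of memory, and it is consistent after a deviation because $\pi^e$ is. Before a deviation, any other lottery $\xi$ yields
$$G(z;(\xi,\pi^e))\le G(z;\pi^e)\le U(z;\pi^e)\le U^*(z)-\lambda H\le G(z;\pi^*).$$
The last inequality uses $\mathbf V(z;\pi^*)\in Y_\gamma$ and $\rho(v)\ge\min_nv_n$. The policy is therefore consistent, and its efficiency is one. $\square$
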